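\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\bd}{\bar{\delta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Database Reconstruction From Repeated Column-Deleted Releases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A database published with shuffled rows and randomly deleted columns cannot be matched to its users if its growth rate exceeds the matching capacity. This work asks how long that protection lasts when the publication is repeated. A random database with $n$ columns and $2^{nR}$ rows is released $T$ times, with fresh deletions and shuffles, to an attacker who has no reference database, no seeds and no deletion locations. For i.i.d.\ uniform $q$-ary entries, no noise and every $0<R<\log q$, the critical exponent of $T$ is determined exactly. It is the larger of Gallager's random coding and expurgated exponents for an erasure channel at the complementary rate $\log q-R$. Below this exponent, the information leaked per user is exponentially small. Above it, every row is recovered exactly, in time polynomial in the number of users. For uniform entries under symmetric noise, an explicit exponent is achieved at all these rates and is proved optimal up to an explicit rate that exceeds capacity. For an arbitrary i.i.d.\ entry distribution and no noise, the number of releases needed to recover almost all rows is shown to be logarithmic in $n$ below capacity, with a sharp constant, and at least exponential in $n$ at rates between capacity and the entropy.
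\end{abstract}

\section{Introduction}

Removing names from a table of personal records does not make it private, because the records can be linked to outside data \cite{sweeney,narayanan}. The limits of such linking for a pair of random databases were studied in \cite{cullina,shirani}. Bak{\i}rta\c{s} and Erkip \cite{be21} added synchronization errors, in the form of columns that are deleted from all rows at once, each with probability $\delta$. They showed that $m=2^{nR}$ users with $n$ attributes can be matched when $R<(1-\delta)H(X)$, provided that the deletion locations are known, and they used a few already-matched rows, called \textit{seeds}, to detect deletions. Later work \cite{be24,beagnostic} proved that $(1-\delta)H(X)$ is the matching capacity even without seeds, and that with noise and enough seeds the capacity is $(1-\delta)I(X;Y)$.

These results concern one release, and an attacker who holds the original database. Several releases are known to be more dangerous than one \cite{ganta}. Wang and Hu \cite{wanghu} recently found the threshold for matching a fixed or slowly growing number of shuffled views whose attributes are identified. In the reconstruction attacks of \cite{dinur,krsu}, the attacker recovers one secret column from noisy counts; in \cite{krsu} these are marginal tables of fixed order, and the other columns are known. Matrix trace reconstruction \cite{kmmp} keeps the surviving rows in order. Population recovery \cite{dvir,moitra} uses independent samples with independent, marked erasures. Romanov \textit{et al.} \cite{romanov} showed that learning the random centers of a Gaussian mixture requires superlinearly many samples above channel capacity, but did not find how many. None of these works determines the number of column-deleted releases that a database above the matching capacity can withstand.

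To make the question concrete, suppose that a bank keeps a time-indexed record for each customer. It gives each of many analysts an extract that covers a random half of the time slots, with names and time stamps removed. If $R$ exceeds the matching capacity, a typical row of an extract is shared by exponentially many customers, and the extract looks harmless. The analysts now pool their extracts. They have no outside data, and they do not know which rows or which columns belong together. How many extracts can the bank hand out?

For uniform $q$-ary entries and no noise, we show that the answer is $2^{nE(R)}$ to first order in the exponent, for every $0<R<\log q$. The function $E$ is explicit and has four regimes. It coincides with Gallager's lower bound \cite{gallager} on the reliability function of the erasure channel with erasure probability $1-\delta$, taken at rate $\log q-R$. The transition is all-or-nothing: below it the releases say almost nothing about a typical user, and above it an explicit attack outputs the exact multiset of rows. For binary entries with $\delta=1/2$ and $R=0.8$, the critical number is about $m^{0.27}$. Just above it the whole database is exposed, although every row of every release is shared by exponentially many users.

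The attack also works under symmetric noise. There we prove a matching converse for $R\le R_x$, where $R_x$ is an explicit rate above capacity. With noise and $R>R_x$, the optimality of the exponent remains open. For a general entry distribution and no noise we do not find the exponent, but we show that the matching capacity is exactly the rate at which the required number of releases jumps from $\Theta(\log\log m)$ to at least a power of $m$.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:exponent} derives the exponent, using deletion locations that are supplied by the algorithm of Section~\ref{sec:detection}. Section~\ref{sec:general} treats general distributions, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$ and $\bd=1-\delta$. Logarithms are in base 2. For a word $x$, $|x|$ is its number of nonzero entries and $x_S$ is its restriction to $S\subseteq[n]$. We let $H_b$ be the binary entropy, $D(\cdot\|\cdot)$ the binary divergence, and $h_q(\omega)=H_b(\omega)+\omega\log(q-1)$, with inverse taken on $[0,1-1/q]$. All model parameters are fixed as $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. Besides Hoeffding's inequality, we use the following bound \cite{freedman}, which for independent summands is Bernstein's inequality. If a martingale $M$ starts at $0$, has increments bounded by $b$ and has total conditional variance at most $v$, then
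\begin{equation}\label{eq:freedman}
\Pr(|M|\ge y)\le 2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).
\end{equation}

\section{Problem Formulation}\label{sec:model}

With $T=1$ and no noise, the first two definitions give the model of \cite{be21}.

\begin{defn}{(Database)}
A \textit{database} $\mathcal{C}$ of \textit{growth rate} $R>0$ is a matrix with $m=\lceil 2^{nR}\rceil$ rows $\bX_1,\dots,\bX_m$ and $n$ columns. Its entries are i.i.d.\ with a strictly positive distribution $p_X$ on $\Zq$, $q\ge2$. Row $\bX_i$ belongs to user $i$, and $N(x)$ is the number of rows equal to $x\in\Zq^n$.
\end{defn}

\begin{defn}{(Release)}
Fix $\delta\in(0,1)$ and $\rho\in(0,1]$. A \textit{release} of $\mathcal{C}$ is produced in three steps. Each column is deleted independently with probability $\delta$, and the set $S$ of retained columns is kept in its original order. Each remaining entry is independently left unchanged with probability $\rho$, and is otherwise replaced by a uniform symbol. Finally, the rows are permuted uniformly at random. The case $\rho=1$ is called \textit{noiseless}.
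\end{defn}

The attacker knows the model parameters and sees releases $\mathcal{Y}_1,\dots,\mathcal{Y}_T$, generated independently given $\mathcal{C}$. The retained sets $S_1,\dots,S_T$ and the permutations are hidden.

\begin{defn}{(Reconstruction)}
A \textit{reconstruction scheme} maps the releases to a multiset of words, with multiplicities $\hat N$. It is \textit{exact} if $\hat N=N$ w.h.p., and \textit{near-exact} if $\frac1m\sum_x|\hat N(x)-N(x)|\to0$ in probability.
\end{defn}

\begin{defn}{(Leakage)}
The \textit{leakage per user} is
$$\mathsf{L}_n=\frac1m I(\mathcal{C};\mathcal{Y}_1,\dots,\mathcal{Y}_T,S_1,\dots,S_T).$$
\end{defn}

If $\mathsf{L}_n\to0$ and $R<H(X)$, then reconstruction fails completely, even when the deletion locations are revealed. Indeed, the rows are independent, so the average over $i$ of the information that the observations carry about $\bX_i$ is at most $\mathsf{L}_n$. A list of at most $2m$ words contains a fresh independent row with probability $o(1)$. By Pinsker's inequality, any such list computed from the observations contains only $o(m)$ of the rows $\bX_i$ in expectation.

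\section{The Reconstruction Exponent}\label{sec:exponent}

In this section $p_X$ is uniform. Mark a deleted entry by $*$, with the rule $*+a=*$. On $\Zq\cup\{*\}$ define
$$\phi(0)=q-1,\qquad \phi(a)=-1\ \ (a\in\Zq\setminus\{0\}),\qquad \phi(*)=0,$$
$$Q(*)=\delta,\qquad Q(a)=\bd/q\ \ (a\in\Zq),\qquad \ell=1+\rho\phi,\qquad P=\ell\, Q .$$
For a word $z$ put $\ell(z)=\prod_j\ell(z_j)$. With its deleted positions marked, the row of user $i$ in release $t$ is $\bX_i+\bZ_{t,i}$, where $\bZ_{t,i}\sim P^n$. The noise vectors of one release have their $*$'s in the same places, and they are independent given $S_t$. We write $\bZ$ for a generic noise vector and $\bU$ for an independent uniform word in $\Zq^n$, so that $\bZ+\bU\sim Q^n$.

Let $\eta=\bd\rho^2$, and define
$$\Lambda(s)=\log\sum_{a}Q(a)\ell(a)^{1+s}\quad(s\ge0),\qquad \Lambda_x(s)=s\log\big(1+(q-1)\eta^{1/s}\big)\quad(s\ge1),$$
$$E_r(R)=\max_{0\le s\le1}\,[sR-\Lambda(s)],\qquad E_x(R)=\sup_{s\ge1}\,[sR-\Lambda_x(s)],\qquad E(R)=\max\{E_r(R),E_x(R)\}.$$
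The function $\Lambda$ is smooth and strictly convex, with $\Lambda(0)=0$ and $\Lambda(1)=\Lambda_x(1)$. Its slope at zero is the matching capacity $C=\bd\, I(X;Y)$, where $Y$ is the noisy copy of an entry $X$. Put $R_{cr}=\Lambda'(1)$. Differentiation gives
$$\Lambda_x'(s)=h_q(\omega_s),\qquad \omega_s=\frac{(q-1)\eta^{1/s}}{1+(q-1)\eta^{1/s}},$$
and $\omega_s$ increases to $1-1/q$. Setting $R_x=h_q(\omega_1)=\Lambda(1)+\omega_1\log(1/\eta)>C$, we get
\begin{equation}\label{eq:Ex}
E_x(R)=\begin{cases}R-\Lambda(1), & R\le R_x,\\ h_q^{-1}(R)\log(1/\eta), & R_x\le R<\log q.\end{cases}
\end{equation}
Hence $E(R)=E_r(R)$ for $R\le R_x$, and $E(R)>0$ if and only if $R>C$.

\begin{thm}\label{thm:main}
Let $p_X$ be uniform, $0<R<\log q$, and $T=\lceil2^{n\tau}\rceil$ with $\tau\ge0$.
\begin{itemize}
\item[(a)] If $\tau>E(R)$, there is an exact reconstruction scheme that uses a number of arithmetic operations polynomial in $m$.
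\item[(b)] If $\tau<E(R)$, and either $\rho=1$ or $R\le R_x$, then $\mathsf{L}_n\le 2^{-cn}$ for some $c>0$ and all large $n$.
\end{itemize}
\end{thm}

The two terms of $E$ reflect two obstacles. The first is that a single release carries little information; $E_r$ is the soft-covering exponent for relative entropy \cite{parizi}. The second is that releases repeat one another, since low-order marginals are seen many times and add nothing once they are known. The attack therefore does not try to link rows across releases. It gives every possible word a score, as in the candidate tests of \cite{romanov}, and at high rates it removes the low-order marginals from that score. It then inverts the remaining blur locally.

\subsection{Proof of Theorem~\ref{thm:main}(b)}

It suffices to prove the two bounds
\begin{align}
\mathsf{L}_n&\le O(n)\,T\,m^{-s}\,2^{n\Lambda(s)} &&(0\le s\le1,\ \text{any }\rho),\label{eq:conv1}\\
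\mathsf{L}_n&\le O(n)\,\big(T\,m^{-s}\,2^{n\Lambda_x(s)}\big)^{1/s} &&(s\ge1,\ \rho=1).\label{eq:conv2}
\end{align}

\textit{Proof of \eqref{eq:conv2}.} For $J\subseteq[n]$ and $a\in(\Zq\setminus\{0\})^J$, let $N_{J,a}$ count the rows whose restriction to $J$ is $a$. Since $\ind[x_j=0]=1-\sum_{b\ne0}\ind[x_j=b]$, the counts with $J\subseteq S$ determine the multiset of restrictions to $S$. (This is the usual parametrization of marginal tables; see \cite{barak} for its Fourier form.) A noiseless release is a uniform ordering of that multiset. Each count takes at most $m+1$ values, and $J$ lies in some $S_t$ with probability at most $\min\{1,T\bd^{|J|}\}\le(T\bd^{|J|})^{1/s}$. As the sets $S_t$ are independent of $\mathcal{C}$,
$$m\mathsf{L}_n\le\log(m+1)\sum_{J\subseteq[n]}(q-1)^{|J|}\big(T\bd^{|J|}\big)^{1/s}=\log(m+1)\,T^{1/s}\,2^{n\Lambda_x(s)/s}.$$

\textit{Proof of \eqref{eq:conv1}.} By conditional independence, $m\mathsf{L}_n\le T\,I(\mathcal{C};\mathcal{Y}_1|S_1)$. Fix $S_1=S$ and let $\nu$ be the law of one noise vector on $\Zq^S$, so that $\ell(z)=q^{|S|}\nu(z)$. We claim that
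\begin{equation}\label{eq:onerelease}
I(\mathcal{C};\mathcal{Y}_1|S_1=S)\le O(n)\,\E_\nu\min\{m,\ell\}.
\end{equation}
Using $\min\{m,\ell\}\le m^{1-s}\ell^s$ and averaging over $S$ then gives \eqref{eq:conv1}.

Let $\mathcal{G}=\{z:\ell(z)\le m\}$ and $\alpha=1-\nu(\mathcal{G})$. If $\alpha>1/2$, the trivial bound $mn\log q$ proves \eqref{eq:onerelease}. Otherwise, reveal the set of users whose noise lies in $\mathcal{G}$, which is independent of $\mathcal{C}$, and reveal the rows of all other users. This contributes at most $\alpha mn\log q$. What remains is a shuffled list of $k\le m$ uniform rows with additive noise $\nu'=\nu(\cdot|\mathcal{G})$. The list is uniformly distributed, and its likelihood ratio given the rows is
$$\mathcal{L}=\frac1{k!}\sum_{\pi}\prod_{i=1}^k q^{|S|}\nu'(y_{\pi(i)}-x_i).$$
By Jensen's inequality its information is at most $\log\E\mathcal{L}^2$, where the $x_i$ and $y_i$ are now independent and uniform. We use the cycle expansion of this second moment, as in \cite{elimelech}. The matrix $K(x,x')=\sum_y\nu'(y-x)\nu'(y-x')$ is positive semidefinite and stochastic, so its eigenvalues lie in $[0,1]$. Its trace $\vartheta$ satisfies $1\le\vartheta\le4\,\E_\nu[\ell\,\ind_{\mathcal{G}}]$. For a uniform permutation $\pi$ of $[k]$,
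$$\E\mathcal{L}^2=\E_\pi\prod_{\text{cycles }o\text{ of }\pi}\operatorname{tr}K^{|o|}\le\E_\pi\,\vartheta^{\#\text{cycles}}=\prod_{i=1}^k\Big(1+\frac{\vartheta-1}{i}\Big)\le e^{\vartheta(1+\ln m)}.$$
The total is $O(n)\big(\alpha m+\E_\nu[\ell\,\ind_{\mathcal{G}}]\big)$, which is \eqref{eq:onerelease}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(a)}

The score is built from the following function.

\begin{lem}\label{lem:filter}
If $\tau>E(R)$, there are constants $r\in(0,1)$ and $\beta,c>0$ such that for all large $n$ there is a function $g:(\Zq\cup\{*\})^n\to\mathbb{R}$ with the following properties, where $\kappa(u)=\E\,g(\bZ+u)$ for $u\in\Zq^n$:
\begin{itemize}
\item[(i)] $g(z)=0$ if $z$ has fewer than $\beta n$ entries different from $*$;
\item[(ii)] $|\kappa(u)-r^{|u|}|\le2^{-cn}$ for all $u$;
\item[(iii)] $m\,\E\,\kappa(\bU)^2\le2^{-cn}$;
\item[(iv)] each of $\|g\|_\infty$, $\max_u\E\,g(\bZ+u)^2$ and $m\,\E\,g(\bZ+\bU)^2$ is at most $T2^{-cn}$.
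\end{itemize}
Moreover, $g(z)$ is an explicit function of the numbers of $0$'s and $*$'s in $z$.
\end{lem}

\begin{proof}
We use repeatedly that, for $Z\sim P$ and $u\in\Zq$,
\begin{equation}\label{eq:eigen}
\E\,\phi(Z+u)=\bd\rho\,\phi(u).
\end{equation}

\textit{Case 1: $R<R_{cr}$.} Since $\tau>E_r(R)$ and $\Lambda$ is smooth and strictly convex, we can choose $s\in(0,1)$ and $\epsilon>0$ with
$$\Lambda'(s)-\epsilon>R,\qquad s\Lambda'(s)-\Lambda(s)+\epsilon<\tau .$$
Let
$$g(z)=2^{-n\Lambda(s)}\,\ell(z)^s\,\ind\big[\,|\log\ell(z)-n\Lambda'(s)|\le\epsilon n\,\big].$$
Because $\ell(a)\le q$ and $\ell(*)=1$, (i) holds with $\beta=R/\log q$.

On $\Zq$, $\ell^s$ is an increasing affine function of $\phi$. By \eqref{eq:eigen}, $2^{-\Lambda(s)}\E\,\ell(Z+u)^s$ equals $1$ for $u=0$, and has a common value $r\in(0,1)$ for $u\ne0$. Thus $\kappa(u)$ is $r^{|u|}$ times the probability that $|\log\ell(\bZ+u)-n\Lambda'(s)|\le\epsilon n$ under the product law proportional to $\prod_jP(z_j)\ell(z_j+u_j)^s$. Under that law the variables $\log\ell(Z_j+u_j)$ are bounded, and have mean $\Lambda'(s)$ whenever $u_j=0$. If $|u|$ is below a small enough multiple of $n$, Hoeffding's inequality shows that the probability is exponentially close to $1$. For larger $|u|$, $r^{|u|}$ is itself exponentially small. This proves (ii), and also $0\le\kappa\le1$.

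Next, $\|g\|_\infty\le2^{n(s\Lambda'(s)-\Lambda(s)+\epsilon)}$ is exponentially smaller than $T$, and
$$m\,\E\,\kappa(\bU)=m\,\E_{Q^n}g=m\,\E_{P^n}[g/\ell]\le m\,2^{-n(\Lambda'(s)-\epsilon)}$$
is exponentially small. Properties (iii) and (iv) follow from $\kappa^2\le\kappa$ and $g^2\le\|g\|_\infty\, g$.

\textit{Setup for the other cases.} Let $e_w(z)$ be the elementary symmetric polynomial of degree $w$ in $\phi(z_1),\dots,\phi(z_n)$, and let $M_w=\binom nw(q-1)^w$. Then $|e_w|\le M_w$. The $e_w$ are orthogonal both under the uniform law on $\Zq^n$ and under $Q^n$, with squared norms $M_w$ and $\bd^wM_w$ respectively. By \eqref{eq:eigen}, $\E\,e_w(\bZ+u)=(\bd\rho)^we_w(u)$.

For $0<\omega<1-1/q$ and small $\epsilon\in(0,\omega/2)$, let $\mathcal{W}$ be the set of integers $w$ with $|w-\omega n|\le\epsilon n$, and define
$$g_0=\sum_{w\in\mathcal{W}}\frac{\lambda_w\,e_w}{M_w(\bd\rho)^w},\qquad \lambda_w=\binom nw\omega^w(1-\omega)^{n-w}.$$
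It satisfies (i) with $\beta=\omega/2$, and $\kappa_0(u):=\E\,g_0(\bZ+u)=\sum_{w\in\mathcal{W}}\lambda_we_w(u)/M_w$. The same sum over all $w$ equals
$$\prod_{j=1}^n\Big(1-\omega+\frac{\omega\,\phi(u_j)}{q-1}\Big)=r^{|u|},\qquad r=1-\frac{\omega q}{q-1}\in(0,1).$$
Hoeffding's inequality for the binomial weights $\lambda_w$ and orthogonality now give
\begin{equation}\label{eq:g0}
|\kappa_0(u)-r^{|u|}|\le2e^{-2\epsilon^2n},\qquad
\E\,\kappa_0(\bU)^2\le\max_{w\in\mathcal{W}}\frac1{M_w},\qquad
\E_{Q^n}g_0^2\le\max_{w\in\mathcal{W}}\frac1{M_w\eta^w}.
\end{equation}
In particular, if $h_q(\omega)>R$ and $\epsilon$ is small, then $m/M_w$ is exponentially small on $\mathcal{W}$, and $g_0$ satisfies (i)--(iii).

\textit{Case 2: $R\ge R_x$.} By \eqref{eq:Ex} we can choose $\omega$ with $h_q(\omega)>R$ and $\omega\log(1/\eta)<\tau$. Take $g=g_0$, with $\epsilon$ so small that $\eta^{-w}$ is also exponentially smaller than $T$ on $\mathcal{W}$. The third bound in (iv) follows from \eqref{eq:g0}. If $S$ is the set of entries of $z$ different from $*$, then
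$$|e_w(z)|/M_w\le\tbinom{|S|}{w}\big/\tbinom nw\le1,$$
and the middle term has mean $\bd^w$ over the random set $S$. Hence $\|g\|_\infty\le\max_{\mathcal{W}}(\bd\rho)^{-w}\le\max_{\mathcal{W}}\eta^{-w}$. By Jensen's inequality, also $\E\,g(\bZ+u)^2\le\max_{\mathcal{W}}\bd^w(\bd\rho)^{-2w}=\max_{\mathcal{W}}\eta^{-w}$. This proves (iv).

\textit{Case 3: $R_{cr}\le R<R_x$.} Take $\omega=\omega_1$, so that $h_q(\omega)>R$. Then
$$g_0=2^{-n\Lambda(1)}G,\qquad G=\sum_{w\in\mathcal{W}}\rho^we_w .$$
In this case we truncate $g_0$. All norms below are taken under $Q^n$. Since $\ell=\sum_w\rho^we_w$, we have $\|G\|_2^2\le\|\ell\|_2^2=2^{n\Lambda(1)}$. We first show that
\begin{equation}\label{eq:norm}
\|G\|_\sigma\le(n+1)\|\ell\|_\sigma\qquad(\sigma>2).
\end{equation}
The function $\rho^we_w$ is the average of $\theta^{-w}\prod_j(1+\theta\rho\phi(z_j))$ over the complex unit circle $|\theta|=1$. So it suffices to show that $\E_Q|1+\theta\rho\phi|^\sigma$ is largest at $\theta=1$. This quantity is convex in $\operatorname{Re}\theta$, so only $\theta=\pm1$ need be compared. The value at $1$ minus the value at $-1$ is
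$$\frac{\bd}{q}\big[v((q-1)\rho)-(q-1)v(\rho)\big],\qquad v(y)=|1+y|^\sigma-|1-y|^\sigma .$$
It is nonnegative because $v$ is convex on $[0,\infty)$ and $v(0)=0$. This proves \eqref{eq:norm}.

Since $\tau>R-\Lambda(1)$, we can choose $R'>R$ with $R'-\Lambda(1)<\tau$. Let $g=g_0\,\ind[\,|G|\le2^{nR'}]$ and $f=g_0-g$. As $\Lambda'(1)<R'$, taking $\sigma$ slightly larger than $2$ in \eqref{eq:norm} gives, for some $c'>0$ and large $n$,
$$\|f\|_2^2\le2^{-2n\Lambda(1)}\,2^{-nR'(\sigma-2)}\,(n+1)^\sigma\,2^{n\Lambda(\sigma-1)}\le2^{-n\Lambda(1)}\,2^{-2c'n}.$$
Let $\kappa_f(u)=\E\,f(\bZ+u)=\E_{Q^n}[\ell(z-u)f(z)]$. By the Cauchy--Schwarz inequality, $|\kappa_f|\le\|\ell\|_2\|f\|_2\le2^{-c'n}$. Also $|f|>2^{n(R'-\Lambda(1))}$ wherever $f\ne0$, so
$$m\,\E\,\kappa_f(\bU)^2\le m\|f\|_1\le m\,2^{-n(R'-\Lambda(1))}\|f\|_2^2\le2^{-2c'n}.$$
Thus $g$ inherits (i)--(iii) from $g_0$. Finally,
$$\|g\|_\infty\le2^{n(R'-\Lambda(1))},\qquad \E|g(\bZ+u)|\le\|\ell\|_2\|g_0\|_2\le1,\qquad m\|g\|_2^2\le m\,2^{-n\Lambda(1)},$$
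and these three bounds imply (iv).
\end{proof}

Let $\bar g(S)$ be the mean of $g(\bZ+\bU)$ given that the retained set is $S$. For $x\in\Zq^n$ define the \textit{score}
$$F(x)=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big[g(\bX_i+\bZ_{t,i}-x)-\bar g(S_t)\big].$$
The inner sum does not depend on the order of the rows, and by (i) it vanishes if $|S_t|<\beta n$. Proposition~\ref{prop:detect} in Section~\ref{sec:detection} recovers all the other sets $S_t$ w.h.p., so the attacker can compute $F$. Fix $\gamma>0$ such that $2\gamma<1-1/q$ and $R+h_q(2\gamma)<\log q$.

\begin{lem}\label{lem:score}
W.h.p., for all $x\in\Zq^n$,
$$\Big|F(x)-\sum_{i:\,|\bX_i-x|\le\gamma n}r^{|\bX_i-x|}\Big|\le\frac2n .$$
\end{lem}

\begin{proof}
Fix $x$ and let $u_i=\bX_i-x$, which is uniform. Let $\xi_i$ be the contribution of user $i$ to $F(x)$, and put $\zeta_i=\xi_i-r^{|u_i|}\ind[|u_i|\le\gamma n]$. We must bound $\sum_i\zeta_i$.

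Given $u_i$, the variable $\xi_i$ is an average of $T$ i.i.d.\ terms with mean $\kappa(u_i)-\E\kappa(\bU)$. By (iv), these terms are bounded by $2T2^{-cn}$ and have second moment at most $4T2^{-cn}$. By \eqref{eq:freedman}, $\xi_i$ is within $2^{-cn/4}$ of its conditional mean, except with probability $\pi_n=\exp(-\Omega(2^{cn/2}))$. By (ii) and (iii), there is then a constant $c_1>0$ such that
$$\Pr(|\zeta_i|>b)\le\pi_n,\qquad b=2^{-c_1n}.$$
Conditioning on $u_i$ and using (iii) and (iv) also gives
$$m\,\E\xi_i^2\le m\,\E\,\kappa(\bU)^2+\frac mT\,\E\,g(\bZ+\bU)^2\le2\cdot2^{-cn}.$$

Now condition on $\mathbf{S}=(S_1,\dots,S_T)$. The $\zeta_i$ are then i.i.d., their law does not depend on $x$, and $\E[\xi_i|\mathbf{S}]=0$. Let $\zeta_i'=\zeta_i\ind[|\zeta_i|\le b]$. The quantity $\mu_n=m\Pr(|u_i|\le\gamma n)$ is exponentially small by the choice of $\gamma$, and $|\zeta_i|\le2T+1$ always. Therefore
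$$m\,\E\zeta_i'^2\le4\cdot2^{-cn}+2\mu_n,\qquad m\,\E\big|\E[\zeta_i'|\mathbf{S}]\big|\le\mu_n+m(2T+1)\pi_n ,$$
and both are exponentially small. By Markov's inequality, w.h.p.\ $\mathbf{S}$ satisfies
$$m\,\E[\zeta_i'^2|\mathbf{S}]\le n^{-4},\qquad m\,\big|\E[\zeta_i'|\mathbf{S}]\big|\le1/n ,$$
and this event is the same for all $x$. For such $\mathbf{S}$, \eqref{eq:freedman} gives $\Pr(|\sum_i\zeta_i'|>2/n\mid\mathbf{S})\le2e^{-n^2/3}$. A union bound over the $q^n$ words $x$, together with $q^nm\pi_n\to0$, completes the proof.
\end{proof}

It remains to pass from $F$ to $N$. Let $\mathcal{B}(x)=\{i:|\bX_i-x|\le2\gamma n\}$. Its expected size is at most $2^{-c_2n}$ for some $c_2>0$, so $\Pr(|\mathcal{B}(x)|\ge L)\le2^{-c_2Ln}$. Fix an integer $L>(\log q)/c_2$. Then w.h.p.\ $|\mathcal{B}(x)|\le L$ for all $x$. By Lemma~\ref{lem:score}, uniformly over all pairs with $|y-x|\le L$,
\begin{equation}\label{eq:local}
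F(y)=\sum_{i\in\mathcal{B}(x)}r^{|\bX_i-y|}+o(1).
\end{equation}
Indeed, $\mathcal{B}(x)$ contains every row within distance $\gamma n$ of $y$, and its other rows contribute at most $Lr^{\gamma n}$.

Let $A$ be the $q\times q$ matrix with $1$ on the diagonal and $r$ elsewhere. It is invertible, and $r^{|y-y'|}=\prod_jA(y_j,y_j')$. For $J\subseteq[n]$ with $|J|=L$, define
$$F_J(x)=\sum_{y:\ y_j=x_j\ \forall j\notin J}F(y)\prod_{j\in J}A^{-1}(x_j,y_j).$$
This sum has boundedly many terms, with bounded coefficients. So \eqref{eq:local} gives, uniformly in $x$ and $J$,
$$F_J(x)=\sum_{i\in\mathcal{B}(x)}\ind[(\bX_i)_J=x_J]\,r^{|\bX_i-x|}+o(1).$$
The last sum is at least $N(x)$ for every $J$. It equals $N(x)$ if, for each $i\in\mathcal{B}(x)$ with $\bX_i\ne x$, the set $J$ contains a position where $\bX_i$ and $x$ differ. Such a $J$ exists because $|\mathcal{B}(x)|\le L$. The attacker therefore outputs
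$$\hat N(x)=\text{the integer nearest to }\min_{|J|=L}F_J(x),$$
and w.h.p.\ $\hat N=N$. All steps, including deletion detection, take $2^{O(n)}=m^{O(1)}$ operations. \hfill$\square$

\subsection{Consequences}

\begin{cor}{(No Noise)}\label{cor:noiseless}
For uniform entries and $\rho=1$, the critical exponent of the number of releases is
$$E(R)=\begin{cases}
0, & 0<R\le\bd\log q,\\
D(R/\log q\,\|\,\bd), & \bd\log q\le R\le R_{cr},\\
R-\log(\delta+\bd q), & R_{cr}\le R\le R_x,\\
h_q^{-1}(R)\log(1/\bd), & R_x\le R<\log q,
\end{cases}$$
where $R_{cr}=\theta\log q$, $R_x=h_q(\theta(1-1/q))$ and $\theta=\bd q/(\delta+\bd q)$.
\end{cor}

\begin{proof}
Here $\Lambda(s)=\log(\delta+\bd q^s)$, and $R_{cr}<R_x$ by the strict concavity of $h_q$. Maximize over $s$ and use \eqref{eq:Ex}.
\end{proof}

For $\rho=1$, the functions $s\log q-\Lambda(s)$ and $s\log q-\Lambda_x(s)$ are Gallager's random coding and expurgated functions \cite{gallager} for the $q$-ary erasure channel with erasure probability $\bd$. Thus $E(R)$ is his bound at rate $\log q-R$. A known duality between erasure decoding and secrecy (see \cite{renes}) suggests why. If the rows formed a random coset of a known linear code, a release would depend on the coset exactly when erasing the positions in $S$ makes the dual code undecodable. Our database has no linear structure, and the proof does not use this duality.

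\begin{cor}{(Anonymous Releases Can Reveal Everything)}
For uniform entries, $\rho=1$ and $R_{cr}<R<\log q$, there are $\tau,c>0$ such that exact reconstruction is possible from $\lceil2^{n\tau}\rceil$ releases, while w.h.p.\ every row of every release occurs in that release at least $2^{cn}$ times.
\end{cor}

\begin{proof}
Let $E_{sp}=D(R/\log q\,\|\,\bd)=\sup_{s\ge0}[sR-\Lambda(s)]$. If $R\le R_x$, then $E_{sp}>E(R)$, since the supremum is attained only at some $s>1$. If $R>R_x$, then $E(R)=sR-\Lambda_x(s)$ for some $s>1$. The strict Minkowski inequality $(\delta+\bd q^s)^{1/s}<1+(q-1)\bd^{1/s}$ again gives $E_{sp}>E(R)$. Take $\tau\in(E(R),E_{sp})$. By Chernoff and union bounds, w.h.p.\ all releases satisfy $q^{|S_t|}\le m2^{-2cn}$ for some $c>0$. By the same bounds, every word then occurs at least $2^{cn}$ times in each release.
\end{proof}

\begin{cor}{(Attribute Disclosure)}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\rho=1$ or $R\le R_x$, and that the attacker also knows all columns of $\mathcal{C}$ but one, with the user labels. If $\tau<E(R)$, the expected fraction of the missing entries that can be guessed is at most $1/q+o(1)$. If $\tau>E(R)$, it is $1-o(1)$.
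\end{cor}

\begin{proof}
The missing entries are independent of each other and of the known columns. The average information that the attacker has about one of them is therefore at most $\mathsf{L}_n$, and Pinsker's inequality gives the first claim. For the second, reconstruct $N$ and look up each user. The known columns single out that user's row, except with probability at most $mq^{-(n-1)}\to0$.
\end{proof}

\section{Deletion Detection}\label{sec:detection}

Section~\ref{sec:exponent} needed the retained sets. The detection algorithms of \cite{be21,be24} compare a release with the original database, and under noise they use seeds. We have neither, and we must be correct on exponentially many releases at once. We therefore compare releases with one another, through fourth-order statistics that do not depend on the order of the rows.

\begin{prop}\label{prop:detect}
Let $p_X$ be uniform, $\beta>0$ and $n^2\le T\le2^{O(n)}$. There is an algorithm that uses $2^{O(n)}$ operations and w.h.p.\ outputs $S_t$ for every $t$ with $|S_t|\ge\beta n$.
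\end{prop}

\begin{proof}
Let $k=\lceil n^{5/6}\rceil$ and $d=\binom k3=\Theta(n^{5/2})$. Fix $\psi:\Zq\to\mathbb{R}$ with mean $0$ and variance $1$ under the uniform law. The noise satisfies $\E[\psi(Y)|X]=\rho\psi(X)$.

Take two different releases, a column $a$ of the first and a column $a'$ of the second. Choose $k$ further columns $a_1<\dots<a_k$ of the first and $a_1'<\dots<a_k'$ of the second. For a three-element set $I\subseteq[k]$, let $V_i(I)$ be the product of $\psi$ over the entries of user $i$ in the columns $a$ and $(a_l)_{l\in I}$ of the first release. Define $V_i'(I)$ in the same way from the second release. Thus $V_i,V_i'\in\mathbb{R}^d$. The attacker can compute
$$\Gamma=\frac1m\Big\langle\sum_{i=1}^mV_i,\ \sum_{i=1}^mV_i'\Big\rangle .$$
Condition on the retained sets. The pairs $(V_i,V_i')$ are i.i.d., with bounded coordinates and mean zero, and each of $V_i$ and $V_i'$ has identity covariance. Also, $\E V_i(I)V_i'(I)$ equals $\rho^8$ if the two products come from the same four columns of $\mathcal{C}$, and $0$ otherwise. We claim that
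\begin{equation}\label{eq:Gamma}
\Pr\big(|\Gamma-\E\Gamma|>\rho^8d/4\big)\le e^{-\Omega(n^{5/4})}.
\end{equation}

With partial sums $\Sigma_i=\sum_{l\le i}V_l$ and $\Sigma_i'=\sum_{l\le i}V_l'$, write
$$\Gamma=\frac1m\sum_i\langle V_i,V_i'\rangle+\frac1m\sum_i\big(\langle V_i,\Sigma_{i-1}'\rangle+\langle V_i',\Sigma_{i-1}\rangle\big).$$
By Hoeffding's inequality, the first term is within $\rho^8d/8$ of $\E\Gamma$, except with probability $e^{-\Omega(m)}$. The second term is a martingale. Stop it when a coordinate of $\Sigma_i$ or $\Sigma_i'$ first exceeds $\sqrt m\,n^{5/8}$ in absolute value. By Hoeffding's inequality and a union bound over the $2dm=2^{O(n)}$ coordinates, this happens with probability $e^{-\Omega(n^{5/4})}$. The stopped martingale has increments $O(dn^{5/8}/\sqrt m)=o(1)$ and total conditional variance at most $4dn^{5/4}$. By \eqref{eq:freedman}, it exceeds $\rho^8d/8$ in absolute value with probability $e^{-\Omega(d/n^{5/4})}$. This proves \eqref{eq:Gamma}.

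There are at most $T^2n^24^n=2^{O(n)}$ choices of releases and columns. So w.h.p.\ $|\Gamma-\E\Gamma|\le\rho^8d/4$ for all of them. \textit{Link} $a$ and $a'$ if some choice of the further columns gives $\Gamma\ge\rho^8d/2$. If $a$ and $a'$ come from different columns of $\mathcal{C}$, then at most $k^2=o(d)$ sets $I$ contribute to $\E\Gamma$, and they are not linked. If they come from the same column, and the two releases share more than $k$ columns, then choosing $k$ other shared columns gives $\E\Gamma=\rho^8d$, and they are linked.

Call the first $n^2$ releases the \textit{base}. W.h.p., any two base releases share more than $k$ columns, and every pair $\{j,j+1\}$ is retained in some base release. The links then sort the base columns into $n$ classes, one for each column of $\mathcal{C}$. The order of the columns within the releases determines the order of the classes, since all consecutive pairs are observed.

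Finally, fix $S\subseteq[n]$ with $|S|\ge\beta n$, and $j\in S$. For large $n$, each base release retains $j$ and more than $k$ elements of $S$ with probability at least $\bd/2$. By a union bound over the at most $n2^n$ pairs $(S,j)$, w.h.p.\ every pair has such a base release. Hence every column of every other release with $|S_t|\ge\beta n$ is linked to its own class, and to no other.
\end{proof}

\section{Arbitrary Database Distributions}\label{sec:general}

We now allow any $p_X$, as in \cite{be21}, and return to the noiseless model. The rate $\bd H(X)$, which is achieved in \cite[Corollary 2]{be21} with the original database and all deletion locations in hand, remains the critical rate when the attacker has neither.

\begin{thm}\label{thm:general}
Let $\rho=1$ and $T_0=\log n\big/\log\frac1{1-\bd^2}$.
\begin{itemize}
\item[(a)] Let $R<\bd H(X)$ and $\epsilon>0$. Near-exact reconstruction is possible if $T\ge(1+\epsilon)T_0$, and impossible if $T\le(1-\epsilon)T_0$.
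\item[(b)] Let $R>\bd H(X)$. Then $\mathsf{L}_n$ is exponentially small whenever $T\le2^{n\tau}$ and
$$\tau<\max_{0\le s\le1}\Big[sR-\log\Big(\delta+\bd\sum_ap_X(a)^{1-s}\Big)\Big].$$
This maximum is positive.
\end{itemize}
\end{thm}

\begin{proof}
Write $H=H(X)$ and $p(x_S)=\prod_{j\in S}p_X(x_j)$.

\textit{Achievability in (a).} Use only $T=\lceil(1+\epsilon)T_0\rceil$ releases. We identify columns by their histograms, as in \cite{be24}. Two columns of $\mathcal{C}$ have the same number of zeros with probability $O(m^{-1/2})$, so w.h.p.\ these numbers are all distinct. Since $n(1-\bd^2)^T\to0$, w.h.p.\ every pair $\{j,j+1\}$ is retained together in some release. On these events the attacker can order the columns and find every $S_t$, and the sets $S_t$ cover $[n]$.

Let $\Delta=\bd H-R$ and $\epsilon_1=\Delta/10$, and fix $t_0$ with $\delta^{t_0}H\le\epsilon_1$. For $B\subseteq[T]$ put $S_B=\bigcup_{t\in B}S_t$. Call $x$ \textit{typical} if $p(x)\ge2^{-n(H+\epsilon_1)}$ and
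$$p(x_{S_B})\le2^{-n((1-\delta^{|B|})H-\epsilon_1)}\qquad\text{whenever }1\le|B|\le t_0 .$$
The attacker outputs one copy of each typical $x$ such that $x_{S_t}$ is a row of $\mathcal{Y}_t$ for all $t$. By Hoeffding's inequality and a union bound over $B$, a given row of $\mathcal{C}$ is typical w.h.p. A typical row is duplicated with probability at most $mp(x_{S_1})\to0$. So it remains to count the false outputs, which we do by partitions, as in \cite{wanghu}.

For a false output $x$, choose in each release a user whose row agrees with $x$ there. Grouping the releases by user partitions $[T]$ into $k\ge2$ blocks. Given the retained sets, the expected number of false outputs with a given partition is at most
$$\sum_{x\text{ typical}}\ \prod_{\text{blocks }B}m\,p(x_{S_B}).$$
There are at most $2^{n(H+\epsilon_1)}$ terms. Every factor is at most $2^{-n\Delta/2}$, and a block of size at least $t_0$ gives a factor at most $m2^{-n(H-2\epsilon_1)}$. If there is such a block, the sum is at most $m2^{-n\Delta/5}$. Otherwise $k\ge T/t_0\to\infty$, and the sum is at most $2^{-n}$ for large $n$. There are at most $T^T=2^{o(n)}$ partitions, so the expected number of false outputs is $o(m)$.

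\textit{Converse in (a).} Each of the $\lfloor n/2\rfloor$ pairs $\{j,j+1\}$ with $j$ odd is, independently, never retained together with probability at least $n^{-(1-\epsilon)}$. So w.h.p.\ there is such a pair. Swap the first such pair of columns, both in $\mathcal{C}$ and in all the sets $S_t$. This is a measure-preserving involution that leaves the releases unchanged. Let $N'$ be the multiplicity function after the swap.

The pair is independent of $\mathcal{C}$, so w.h.p.\ the swap changes a constant fraction of the rows. A changed row equals another row of $\mathcal{C}$ with probability $o(1)$, because $R<H$. Thus $\sum_x|N(x)-N'(x)|\ge cm$ w.h.p., for some $c>0$. Any estimate is equally likely to be at $\ell_1$ distance less than $cm/2$ from $N$ as from $N'$, and w.h.p.\ it cannot be that close to both. Each of these events therefore has probability at most $1/2+o(1)$.

\textit{Part (b).} Given $S$, a release is a uniform ordering of the multiset described by the counts $N_S(a)=|\{i:(\bX_i)_S=a\}|$, $a\in\Zq^S$. Let $\mu=\Pr(N_S(a)>0)$. Then $2^{-O(n)}\le\mu\le\min\{1,mp(a)\}$, so for $s\in[0,1]$,
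$$H(N_S(a))\le H_b(\mu)+\mu\log m\le O(n)\,\mu\le O(n)\,(mp(a))^{1-s}.$$
Summing over $a$, averaging over $S$ and adding the $T$ releases gives
$$\mathsf{L}_n\le O(n)\,T\,m^{-s}\Big(\delta+\bd\sum_ap_X(a)^{1-s}\Big)^n .$$
The expression maximized in (b) vanishes at $s=0$, and its slope there is $R-\bd H>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied how the privacy provided by column deletions degrades over repeated releases. In the noiseless model, a database below the matching capacity is reconstructed near-exactly from $\Theta(\log\log m)$ releases, without a reference database or seeds. Above capacity it withstands a polynomial number of releases. For uniform entries we have found the degree $E(R)/R$ of that polynomial at every rate below $\log q$, and shown that the leakage passes there from negligible to total. Two questions remain open. One is whether $E(R)$ is also optimal under noise when $R>R_x$, where Theorem~\ref{thm:main} gives only achievability. The other is the exact exponent for nonuniform entries, for which Theorem~\ref{thm:general} gives only a lower bound.

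\end{document}
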